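# A Short Convergence Proof for Stiefel Activation Steering via Column Decoupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The STARS method of Zhu et al. (2026) chooses steering vectors for a language model by minimizing a negative log-determinant over a scaled Stiefel manifold. Its main theorem states that Riemannian gradient descent with backtracking reduces the smallest squared gradient norm to $O(1/K)$ in $K$ iterations. We give an elementary, self-contained proof. In the singular basis of the activation matrix, each column of the iterate moves on its own circle, and one line of algebra bounds the progress it makes. The argument needs no Hessian, compactness argument, Lipschitz constant or retraction error estimate. It also removes the restriction on the initial stepsize and gives an explicit constant that depends on the activations only through their rank. A short additional calculation shows that the objective converges linearly to its global minimum.

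## 1 Introduction

Parallel generations from a language model often resemble one another. Zhu et al. (2026) counter this by adding orthogonal steering vectors to the hidden activations, chosen so that the steered activations span a large volume. They solve the resulting problem by Riemannian gradient descent. Their Theorem 1 gives an $O(1/K)$ stationarity rate when the initial stepsize is small enough.

The work in such a theorem lies in showing that the line search accepts every step below some fixed size. The usual approach bounds the second-order error of the objective and of the retraction uniformly over a sublevel set. This takes care here, because the objective is infinite wherever the steered activations are linearly dependent.

We instead compute the effect of a step directly. The algorithm starts from steering vectors orthogonal to the activations. After one change of basis, every Gram matrix it forms is therefore diagonal, and the determinant is a product of $N$ squared lengths. The change in each length has an explicit formula.

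**Contributions.** The paper contains two results.

- In Section 4, we establish the theorem of Zhu et al. for every initial stepsize, with an explicit constant. The proof uses the singular value decomposition (SVD), orthogonal projection, and the bounds $t-t^2/2\le\log(1+t)\le t$ for $t\ge0$.
- In Section 5, we use the same formulas to obtain linear convergence to the global minimum value. Section 4 does not depend on this result.

Complete proofs are in Appendix A.

**Notations.** The Euclidean, Frobenius and spectral norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$. The $i$-th columns of $H,V,S$ are $h_i,v_i,s_i$, while a subscript on a matrix, as in $V_k$, counts iterations. The symbols $\nabla\ell$ and $\operatorname{grad}\ell$ stand for the Euclidean and Riemannian gradients.

## 2 Related Works

**Rates for Riemannian Gradient Descent.** Boumal et al. (2019, Theorem 8) prove the $O(1/K)$ rate for the backtracking rule of Armijo (1966) on general manifolds. They assume a uniform quadratic bound for the objective composed with the retraction, and this bound must be verified in each application. Zhu et al. (2026, Lemma 1 and Proposition 5) approach it through two estimates for the polar retraction, gradient and Hessian bounds on a compact sublevel set, and a smoothness inequality of Chen et al. (2021). The shortest earlier route we know applies Taylor's theorem on a compact set of short tangent vectors (see Boumal, 2023, Section 10.4). Section 4 compares these routes with ours. Our last step, which bounds the accepted stepsize and telescopes, is the standard one from these works.

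**Decoupling in a Singular Basis.** The idea that a suitable initialization splits matrix gradient dynamics into noninteracting modes is familiar from the work of Saxe et al. (2014) on linear networks. Zhu et al. (2026, Proposition 4) also diagonalize at the initial point, to compute the stepsize of their one-step heuristic. Our observation is that this structure persists along the entire Riemannian iteration and yields the descent inequality directly.

**Global Optimality.** Spectral bounds for the determinant of a sum are classical (Fiedler, 1971; Li & Mathias, 1995), and the optimal value in Section 5 is an easy bound of this type. Deriving a linear rate from gradient domination goes back to Polyak (1963). Alimisis & Vandereycken (2024) prove linear convergence of Riemannian gradient descent to a polar factor for a different objective, that of the orthogonal Procrustes problem.

## 3 Stiefel Activation Steering Framework

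We recall the setting of Zhu et al. (2026). Fix $\alpha>0$ and an activation matrix $H\in\mathbb R^{d\times N}$ of rank $r\le d-N$. Let $H=Q\Sigma W^\top$ be a full SVD, with singular values $\sigma_1\ge\dots\ge\sigma_N\ge0$. The steering problem is

$$
\min_{V^\top V=\alpha I}\ \ell(V)\triangleq-\log\det\big((H+V)^\top(H+V)\big). \tag{1}
$$

At a feasible $V\in\mathbb R^{d\times N}$ with finite objective, the negative gradients $G=-\nabla\ell(V)$ and $S=-\operatorname{grad}\ell(V)$ are

$$
G=2(H+V)\big[(H+V)^\top(H+V)\big]^{-1},\qquad S=G-V\,\frac{V^\top G+G^\top V}{2\alpha}. \tag{2}
$$

A step of size $\eta>0$ with the polar retraction leads to

$$
V^+=\sqrt\alpha\,(V+\eta S)(\alpha I+\eta^2S^\top S)^{-1/2}. \tag{3}
$$

Their initialization takes $V_0$ to be $\sqrt\alpha$ times $N$ randomly selected columns among the last $d-r$ columns of $Q$. Every outcome satisfies

$$
V_0^\top V_0=\alpha I,\qquad H^\top V_0=0. \tag{4}
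$$

We use nothing else about $V_0$. The following is their Algorithm 2, with any such starting point allowed.

> **Algorithm 1: Riemannian gradient descent with backtracking**
>
> **Require:** $H$, $\alpha$, parameters $\rho,c\in(0,1)$, initial stepsize $\bar\eta>0$, and $V_0$ satisfying (4).
>
> For $k=0,1,2,\dots$:
>
> 1. Obtain $S_k$ from (2) at $V=V_k$.
> 2. Let $\eta_k$ be the first $\eta$ among $\bar\eta,\rho\bar\eta,\rho^2\bar\eta,\dots$ for which the point (3) satisfies $\ell(V_k)-\ell(V^+)\ge c\eta\|S_k\|_F^2$.
> 3. Set $V_{k+1}$ to that point.

## 4 Convergence of Riemannian Gradient Descent

**Theorem 1 (Explicit convergence rate).** *Let $\rho,c\in(0,1)$ and $\bar\eta>0$, and put $\underline\eta\triangleq\min\{\bar\eta,\rho(1-c)\alpha\}$. Every line search in Algorithm 1 terminates with $\eta_k\ge\underline\eta$, and for all $K\ge0$,*

$$
\min_{0\le k\le K}\|\operatorname{grad}\ell(V_k)\|_F^2\le\frac{r\log2}{c\,\underline\eta\,(K+1)}.
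$$

Theorem 1 of Zhu et al. asserts that the left side is $O(1/K)$ when $\bar\eta<\sqrt\alpha/\bar D$. Here $\bar D$ is the maximum of $\|\nabla\ell(V)\|_F$ over feasible $V$ with $\ell(V)\le\ell(V_0)$. Their theorem is thus a special case, and $\bar D$, which they note is hard to estimate, is no longer needed.

The idea of the proof is as follows. In the singular basis, $\ell(V)=-\sum_i\log m_i$ along the iteration, where $m_i=\|h_i+v_i\|^2$. Expanding one square shows that a step of any size satisfies

$$
\frac{m_i^+}{m_i}\ \ge\ \frac{1+\eta\|s_i\|^2}{\sqrt{1+\eta^2\|s_i\|^2/\alpha}}.
$$

The gain in the numerator is of first order in $\eta$, and the loss in the denominator is of second order. Together with $\|s_i\|^2\le1/\alpha$, this shows that every $\eta\le(1-c)\alpha$ is accepted.

The general theory needs more to reach this point. The ready-made criterion of Boumal et al. (2019, Lemma 4) requires a Lipschitz gradient on the convex hull $\{V:\|V\|_2\le\sqrt\alpha\}$ of the manifold. That hypothesis fails whenever $\sigma_N\le\sqrt\alpha$, since $\ell(-Hww^\top)=+\infty$ for the last column $w$ of $W$. The Taylor argument must therefore be localized. One shows that the sublevel set is compact, finds a uniform radius within which trial points avoid the singularities, and bounds second derivatives through the matrix square root in (3). The resulting constant is unspecified.

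The displayed ratio replaces all of these steps. The localized argument does apply to other starting points, whereas ours uses (4). That condition is part of the algorithm in the original theorem, so no hypothesis has been added.

## 5 Linear Convergence to the Global Minimum

The column formulas also compare the gradient with the optimality gap.

**Theorem 2 (Global linear rate).** *The optimal value of (1) is*

$$
\ell^\star=-2\sum_{i=1}^N\log(\sigma_i+\sqrt\alpha).
$$

*It is attained at $V^\star=\sqrt\alpha\,[q_1,\dots,q_N]W^\top$, where $q_i$ is the $i$-th column of $Q$. If $r\ge1$, the iterates of Algorithm 1 satisfy*

$$
\ell(V_k)-\ell^\star\le(1-c\underline\eta\mu)^k\,r\log2,\qquad
\mu\triangleq\min_{1\le i\le r}\frac{2\sigma_i}{\sqrt\alpha\,(\sigma_i+\sqrt\alpha)^2}.
$$

Since $0<\mu\le1/(2\alpha)$ and $\underline\eta<\alpha$, the contraction factor lies in $(1/2,1)$. The acceptance test gives $c\underline\eta\|S_k\|_F^2\le\ell(V_k)-\ell^\star$, so the gradient at the last iterate also decays geometrically. Unlike the bound of Theorem 1, this rate depends on the singular values of $H$. If $r=0$, every feasible point is optimal.

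## 6 Conclusion

From its prescribed starting point, Riemannian gradient descent for STARS consists of $N$ planar iterations that share a stepsize. Its convergence theorem thereby reduces to a scalar inequality. The reduction also shows that any initial stepsize works and that the objective tends to its global minimum.

## Appendix A: Proofs of Main Results

Replacing $(H,V)$ by $(HW,VW)$ conjugates every $N\times N$ matrix in (1)–(3) by the orthogonal matrix $W$. Hence it leaves $\ell$ unchanged and multiplies $G$, $S$ and $V^+$ on the right by $W$. It also preserves (4), Frobenius norms, and therefore all line-search decisions. We may thus assume that the columns of $H$ are orthogonal, with $\|h_i\|=\sigma_i$.

Let $E_i$ be the span of the $i$-th columns of $H$ and $V_0$. By (4), the spaces $E_1,\dots,E_N$ are mutually orthogonal. The set

$$
\mathcal A\triangleq\{V:\ v_i\in E_i,\ \ \|v_i\|^2=\alpha,\ \ h_i^\top v_i\ge0\ \text{ for all } i\}
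$$

contains $V_0$ and consists of feasible points. For $V\in\mathcal A$, the columns of $H+V$ are orthogonal, so

$$
\ell(V)=-\sum_{i=1}^N\log m_i,\qquad m_i\triangleq\|h_i+v_i\|^2=\sigma_i^2+\alpha+2h_i^\top v_i\ \ge\ \sigma_i^2+\alpha. \tag{5}
$$

In particular, $\ell$ is finite on $\mathcal A$.

**Proposition 1 (Invariance and descent).** *For every $V\in\mathcal A$ and every $\eta>0$, the point $V^+$ in (3) belongs to $\mathcal A$, and*

$$
\ell(V)-\ell(V^+)\ge\eta\Big(1-\frac\eta\alpha\Big)\|S\|_F^2.
$$

*Proof of Proposition 1.* If the $i$-th columns of $X$ and $Y$ lie in $E_i$ for every $i$, then $X^\top Y$ is diagonal. Applying this in turn to the formulas for $G$, $S$ and $V^+$ shows that their $i$-th columns lie in $E_i$ and can be computed separately. Fix $i$ and drop it from the notation. The column of $G$ is $2(h+v)/m$, and hence

$$
s=\frac2m\Big(h-\frac{h^\top v}{\alpha}v\Big),\qquad
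v^+=\frac{v+\eta s}{\lambda},\qquad
\lambda\triangleq\sqrt{1+\eta^2\|s\|^2/\alpha}\ \ge1. \tag{6}
$$

Thus $ms/2$ is the component of $h$ orthogonal to $v$. With (5), this gives

$$
v^\top s=0,\qquad 2h^\top s=m\|s\|^2,\qquad \|s\|\le\frac{2\sigma}{\sigma^2+\alpha}\le\frac1{\sqrt\alpha}.
$$

The first relation yields $\|v^+\|^2=\alpha$ and the second yields $h^\top v^+\ge0$, so $V^+\in\mathcal A$. Since $\lambda\ge1$, the new squared length $m^+=\|h+v^+\|^2$ satisfies

$$
\lambda m^+=\lambda(\sigma^2+\alpha)+2h^\top v+2\eta\,h^\top s\ \ge\ m\,(1+\eta\|s\|^2).
$$

Take logarithms. Using $t-t^2/2\le\log(1+t)\le t$ for $t\ge0$, and then $\|s\|^2\le1/\alpha$, we get

$$
\log\frac{m^+}{m}\ \ge\ \eta\|s\|^2-\frac{\eta^2\|s\|^4}{2}-\frac{\eta^2\|s\|^2}{2\alpha}\ \ge\ \eta\Big(1-\frac\eta\alpha\Big)\|s\|^2.
$$

Summing over the columns proves the claim. $\square$

*Proof of Theorem 1.* By Proposition 1 and induction, all iterates lie in $\mathcal A$, and the line search accepts any trial stepsize $\eta\le(1-c)\alpha$. It therefore terminates. The accepted stepsize is either $\bar\eta$ or $\rho$ times a rejected one, so $\eta_k\ge\underline\eta$. Adding the acceptance inequalities gives

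$$
c\,\underline\eta\sum_{k=0}^K\|S_k\|_F^2\ \le\ \ell(V_0)-\ell(V_{K+1})=\sum_{i=1}^N\log\frac{m_i}{\sigma_i^2+\alpha}\ \le\ r\log2,
$$

where $m_i$ is evaluated at $V_{K+1}$. The last step holds because $m_i\le2(\sigma_i^2+\alpha)$ for all $i$, and the ratio equals $1$ when $\sigma_i=0$. The smallest of the $K+1$ terms $\|S_k\|_F^2$ is at most their average. $\square$

*Proof of Theorem 2.* Hadamard's inequality states that the determinant of a positive semidefinite matrix is at most the product of its diagonal entries. For every feasible $V$, it gives

$$
\det\big((H+V)^\top(H+V)\big)\le\prod_{i=1}^N\|h_i+v_i\|^2\le\prod_{i=1}^N m_i^\star,\qquad m_i^\star\triangleq(\sigma_i+\sqrt\alpha)^2.
$$

In our basis, $h_i=\sigma_iq_i$ and $V^\star$ has columns $\sqrt\alpha\,q_i$, so equality holds at $V^\star$. This identifies $\ell^\star$.

Now let $V\in\mathcal A$ and $i\le r$. Write $h_i^\top v_i=\sqrt\alpha\,\sigma_it_i$ with $t_i\in[0,1]$, so that $m_i^\star-m_i=2\sqrt\alpha\,\sigma_i(1-t_i)$. By (6) and $m_i\le m_i^\star$,

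$$
\|s_i\|^2=\frac{4\sigma_i^2(1-t_i^2)}{m_i^2}\ \ge\ \frac{4\sigma_i^2(1-t_i)}{m_i^\star m_i}
=\frac{2\sigma_i}{\sqrt\alpha\,m_i^\star}\Big(\frac{m_i^\star}{m_i}-1\Big)\ \ge\ \mu\log\frac{m_i^\star}{m_i}.
$$

For $i>r$ we have $m_i=m_i^\star$. Summing over $i$ therefore gives $\|S\|_F^2\ge\mu(\ell(V)-\ell^\star)$ on $\mathcal A$. The acceptance test and $\eta_k\ge\underline\eta$ now imply

$$
\ell(V_{k+1})-\ell^\star\le(1-c\underline\eta\mu)\big(\ell(V_k)-\ell^\star\big).
$$

Iterating from $\ell(V_0)-\ell^\star=\sum_{i\le r}\log\big(m_i^\star/(\sigma_i^2+\alpha)\big)\le r\log2$ gives the stated rate. $\square$
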